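\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\cov}{cov}

\title{Private Sum Computation Beyond Leakage Symmetry: Feasible Leakages and Optimal Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
Each of $L$ users holds an independent uniform sequence over a prime field and sends one public message, encoded with correlated randomness, to a fusion center that must recover the sum without error. Chou, Kliewer, and Yener found the optimal rates under a common bound on the information leaked to coalitions of users. Their result on individual randomness assumes that the leakage is linear in the coalition size. Our first contribution treats arbitrary dependence on the coalition size. We characterize the feasible leakage profiles, up to closure, and prove lower bounds on communication and randomness that are attained simultaneously for every rational feasible profile. For example, suppose that any $\tau$ users, $1\leq\tau<L$, must be able to recover all the sequences, while fewer learn nothing beyond the sum. Then the optimal local and global randomness rates are $L-\tau$ and $\tau(L-\tau)$. Our second contribution is the full rate region when each coalition has its own upper bound on the leakage, with no symmetry assumption. Our third contribution shows that, when the rates are unrestricted, the closure of the set of all leakage functions is a polytope generated by nested linear codes. This polytope depends on the field already for seven users.
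\end{abstract}

\section{Introduction}

Secure summation is the basic step of secure aggregation \cite{bonawitz}. When no leakage is allowed, each of the $L$ users needs one symbol of communication and one symbol of local randomness per input symbol, and $L-1$ symbols of global randomness are needed in total \cite{zhaosun}. Chou, Kliewer, and Yener \cite{cky} allow a leakage of $\alpha(L-1)$ per input symbol and show that the global randomness rate drops to $(1-\alpha)(L-1)$. They also show that each user needs local randomness at rate $1-\alpha$, and that optimal local randomness consists of shares of a ramp secret sharing scheme. These last two results assume \emph{leakage symmetry}: each additional colluding user changes the leakage by the same amount.

The leakage of a protocol is a function on the $2^L$ coalitions, and leakage symmetry confines this function to a line segment. In this paper, we ask which other leakage functions are possible and what they cost. We keep the model of \cite{cky}, with independent uniform inputs and zero error, and allow any prime field. Two kinds of requirements are of interest. An upper bound on the leakage expresses privacy, and may differ from one coalition to another. A prescribed value can also express a right of access, as when a quorum of users must be able to audit the inputs.

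Our first contribution concerns prescribed leakages that depend only on the coalition size. If $c_t$ is the leakage to $t$ users, we show that $c_t/(L-1-t)$ must be nondecreasing in $t$ and lie in $[0,1]$. For every rational profile with this property, we determine the optimal communication, local randomness, and global randomness rates, and attain them with one protocol. This shows how far the formulas of \cite{cky} extend. The global randomness formula remains valid exactly for concave profiles, and the local randomness formula only for linear ones. In the worst case, the global randomness rate is $\lfloor L^2/4\rfloor$. The necessity of secret sharing extends to all these profiles.

Our second contribution is the rate region when every coalition has its own leakage budget. It is described by fractional partitions of the set of users, and it is achieved by splitting the users into groups, in a way that varies over time, and revealing the sum of each group.

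Our third contribution is a description, up to closure and with no restriction on the rates, of all leakage functions. They form a polytope generated by nested linear codes of length $L$. Unlike the first two results, this one depends on the field. We do not determine the optimal rates for every prescribed asymmetric leakage function. We show that this question contains that of optimal share lengths for general access structures.

\emph{Related work}: The closest work is \cite{cky}, which builds on \cite{zhaosun}. Secure summation with arbitrary colluding and protected sets is studied in \cite{weak}, individual key rates for linear functions in \cite{huulukus}, and interactive protocols in \cite{sun}. These three works require zero leakage about whatever is protected, and do not require any coalition to learn more than the computed function. Several leakage levels are considered for distributed storage in \cite{keshvari}.

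In secret sharing, optimal schemes are known for every leakage profile that depends only on the number of shares \cite{farras,yoshida}. Our rate converse adapts the second-difference argument of those works, which is also used in \cite{choukliewer} and, for linear profiles, in \cite{cky}. Their constructions do not transfer directly, because here each user must compute its mask from its own share and the masks must cancel. This requirement also makes some profiles infeasible. Our construction is modeled on the Boij--S\"oderberg decomposition of graded modules in two variables \cite{bs}, but uses no result of that theory. Fractional partitions are a familiar tool for entropy inequalities \cite{madiman}, and the uncrossing step that we apply to them is standard \cite{schrijver}. The converse for our third result uses Ar{\i}kan's polarization \cite{arikan}, in the spirit of its multiple-access version by Abbe and Telatar \cite{abbe}. Dependence on the characteristic is a known phenomenon in network coding \cite{dfz}.

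Section \ref{secps} gives the model and Section \ref{secmr} states the results. Sections \ref{secp1}--\ref{secp5} prove the five theorems, and Section \ref{seccl} concludes. Shorter proofs are in the appendices.

\section{Problem Statement}\label{secps}

Notation: Let $[a]\triangleq\{1,\dots,a\}$, $x^+\triangleq\max(x,0)$, and $x^-\triangleq\max(-x,0)$. Fix $L\geq2$ and a prime $q$. Logarithms are in base $q$. For $\cT\subseteq[L]$, write $\cT^c\triangleq[L]\setminus\cT$, $S_\cT\triangleq(S_l)_{l\in\cT}$, and $S\triangleq S_{[L]}$, and likewise for other variables.

The following is the model of \cite{cky}, where $q=2$.

\begin{defn}
A \emph{protocol} with blocklength $n$ and rates $(R^{(X)}_l)_{l\in[L]}$, $(R^{(K)}_l)_{l\in[L]}$, $R^{(U)}$ consists of
\begin{itemize}
\item independent sequences $S_1,\dots,S_L$, each uniform over $\F_q^n$;
\item global randomness $U$, uniform over $\F_q^{nR^{(U)}}$ and independent of $S$;
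\item for each $l\in[L]$, local randomness $K_l\in\F_q^{nR_l^{(K)}}$, which is a function of $U$;
\item for each $l\in[L]$, a public message $X_l\in\F_q^{nR_l^{(X)}}$, which is a function of $(K_l,S_l)$;
\end{itemize}
such that $\Sigma\triangleq\sum_{l\in[L]}S_l$ is a function of $X$. Its \emph{leakage function} is
\[
\lambda(\cT)\triangleq\tfrac1n I(S;X|\Sigma,S_\cT,K_\cT),\qquad \cT\subseteq[L].
\]
\end{defn}

Note that $\lambda(\cT)=0$ when $|\cT|\geq L-1$. We consider two kinds of requirements on $\lambda$.

\begin{defn}[Prescribed profile]
A protocol has \emph{profile} $c=(c_0,\dots,c_{L-2})$ if $\lambda(\cT)=c_{|\cT|}$ whenever $|\cT|\leq L-2$.
\end{defn}

\begin{defn}[Budgets]
A rate tuple is \emph{achievable with budgets} $(\delta_\cT)_{\cT\subsetneq[L]}$ if, for every $\epsilon>0$, there is a protocol whose rates exceed the given ones by at most $\epsilon$ and for which $\lambda(\cT)\leq\delta_\cT+\epsilon$ for all $\cT\subsetneq[L]$. A coalition is left unconstrained by setting $\delta_\cT=L-1$.
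\end{defn}

\begin{ex}[Setting in \cite{cky}]\label{exlin}
The privacy constraint of \cite{cky} gives the same budget to all coalitions up to a given size. The leakage symmetry assumption, as used in \cite[App.~B]{cky}, says that the protocol has a \emph{linear profile} $c_t=\alpha(L-1-t)$ for some $\alpha\in[0,1]$.
\end{ex}

\begin{ex}[Threshold profile]\label{exthr}
Let $\tau\in[L-1]$. Set $c_t=0$ for $t<\tau$ and $c_t=L-1-t$ for $t\geq\tau$. Fewer than $\tau$ users learn nothing from the messages beyond the sum. Any $\tau$ users can recover all the sequences from the messages, by Lemma~\ref{lembasic} below.
\end{ex}

\section{Main results}\label{secmr}

After some preliminaries, we state the converse and capacity results, describe the set of all leakage functions, and relate the results to secret sharing.

\subsection{Preliminaries}

Define the \emph{equivocation} $E(\cT)\triangleq\frac1nH(S|X,K_\cT)$. Call a protocol \emph{additive} if $X_l=S_l+Z_l$, where the mask $Z_l$ is a function of $K_l$ and $\sum_lZ_l=0$. The following elementary facts are proved in Appendix \ref{appbasic}.

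\begin{lem}\label{lembasic}
For any protocol, $l\in[L]$, and $\cT\subseteq[L]$:
\begin{enumerate}[(i)]
\item $S_l$ is a function of $(X_l,K_l)$, and $R^{(X)}_l\geq1$;
\item $\lambda(\cT)=(L-1-|\cT|)^+-E(\cT)$;
\item if the protocol is additive, then $nE(\cT)=H(Z|K_\cT)$.
\end{enumerate}
\end{lem}

Protocols can be \emph{concatenated}, that is, run on disjoint segments of the sequences with independent randomness. All lengths then add, and so do the quantities $nE(\cT)$. A segment sent in the clear uses no randomness and contributes nothing to $nE(\cT)$.

For a profile $c$, define $e_t\triangleq L-1-t-c_t$ for $0\leq t\leq L-2$, and $e_{L-1}\triangleq e_L\triangleq0$. A protocol has profile $c$ if and only if $E(\cT)=e_{|\cT|}$ for all $\cT$. Define the second differences
\[
\gamma_t\triangleq e_{t-1}-2e_t+e_{t+1},\qquad t\in[L-1].
\]
Then
\begin{equation}\label{eqinv}
e_t=\sum_{\tau=1}^{L-1}\gamma_\tau(\tau-t)^+,\qquad 0\leq t\leq L,
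\end{equation}
since both sides have the same second differences and vanish at $t=L-1$ and $t=L$. Finally, define
\[
\phi(s)\triangleq\sum_{t=1}^{L-1}\min(s,t)\,\gamma_t^+,\qquad 0\leq s\leq L.
\]

\subsection{Converse results}

\begin{thm}[Converse]\label{thm1}
If a protocol has profile $c$, then
\begin{equation}\label{eqfeas}
0\leq\frac{c_0}{L-1}\leq\frac{c_1}{L-2}\leq\dots\leq\frac{c_{L-2}}{1}\leq1,
\end{equation}
and $H(K_\cT)\geq n\phi(|\cT|)$ for all $\cT\subseteq[L]$. Moreover, for all $l\in[L]$,
\begin{equation}\label{eqrates}
R^{(X)}_l\geq1,\qquad R^{(K)}_l\geq\sum_{t=1}^{L-1}\gamma_t^+,\qquad R^{(U)}\geq\sum_{t=1}^{L-1}t\,\gamma_t^+.
\end{equation}
\end{thm}
\begin{proof}See Section \ref{secp1}.\end{proof}

\subsection{Capacity results}

Condition \eqref{eqfeas} and the bounds \eqref{eqrates} cannot be improved.

\begin{thm}[Prescribed profile]\label{thm2}
For every $c\in\mathbb{Q}^{L-1}$ that satisfies \eqref{eqfeas}, there is an additive protocol with profile $c$ that meets all the bounds in \eqref{eqrates} with equality.
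\end{thm}
\begin{proof}See Section \ref{secp2}.\end{proof}

Rational points are dense in the simplex \eqref{eqfeas}, and the bounds \eqref{eqrates} are continuous in $c$. Hence, every other point of the simplex can be approached, together with its bounds.

\begin{cor}\label{cor1}
Let $c\in\mathbb{Q}^{L-1}$ satisfy \eqref{eqfeas}, let $\alpha\triangleq c_0/(L-1)$, and let $R^{(K)}_\star$ and $R^{(U)}_\star$ be the optimal local and global randomness rates for the profile $c$.
\begin{enumerate}[(i)]
\item $R^{(U)}_\star\geq(1-\alpha)(L-1)$, with equality if and only if the sequence $(c_0,\dots,c_{L-2},0)$ is concave.
\item $R^{(K)}_\star\geq1-\alpha$, with equality if and only if $c$ is linear.
\item For the threshold profile, $R^{(K)}_\star=L-\tau$ and $R^{(U)}_\star=\tau(L-\tau)$.
\item The maxima of $R^{(K)}_\star$ and $R^{(U)}_\star$ over all such $c$ are $L-1$ and $\lfloor L^2/4\rfloor$, respectively.
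\end{enumerate}
\end{cor}
\begin{proof}See Appendix \ref{appcor}.\end{proof}

\begin{rem}
One can also obtain the threshold profile by giving each user a mask as in \cite{zhaosun} and Shamir shares of $L-1$ of the masks. This has local rate $L$ and global rate $\tau(L-1)$. Both exceed the optimum by a factor of order $L$ when $L-\tau$ is bounded.
\end{rem}

We now turn to budgets. A \emph{fractional partition} $w$ assigns a weight $w_\cG\geq0$ to each nonempty $\cG\subseteq[L]$, so that $\sum_{\cG\ni l}w_\cG=1$ for every $l\in[L]$. Its \emph{coverage function} is
\[
\cov_w(\cA)\triangleq\sum_{\cG:\,\cG\cap\cA\neq\emptyset}w_\cG,\qquad\cA\subseteq[L].
\]

\begin{thm}[Arbitrary budgets]\label{thm3}
A rate tuple is achievable with budgets $(\delta_\cT)_{\cT\subsetneq[L]}$ if and only if there is a fractional partition $w$ such that, for all $l\in[L]$ and $\cT\subsetneq[L]$,
\begin{equation}\label{eqregion}
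R^{(X)}_l\geq1,\qquad R^{(K)}_l\geq1-w_{\{l\}},\qquad R^{(U)}\geq L-\cov_w([L]),\qquad \delta_\cT\geq\cov_w(\cT^c)-1.
\end{equation}
\end{thm}
\begin{proof}See Section \ref{secp3}.\end{proof}

The protocol of \cite{cky} corresponds to $w_{[L]}=1-\alpha$ and $w_{\{l\}}=\alpha$ for all $l$. By Theorem \ref{thm3}, communication above rate one never saves randomness, whatever the budgets. Local and global randomness, however, can be in conflict.

\begin{ex}
Let $L=4$ and $\delta_{\{3\}}=\delta_{\{4\}}=1$, with all other coalitions unconstrained. Submodularity of $\cov_w$ gives $\cov_w([4])+\cov_w(\{1,2\})\leq4$. Also, $\cov_w(\{1,2\})\geq1+w_{\{1\}}$. Hence, $R^{(K)}_1+R^{(U)}\geq2$. The partitions $\{1,2\},\{3\},\{4\}$ and $\{1\},\{2,3,4\}$ achieve $(R_1^{(K)},R^{(U)})=(1,1)$ and $(0,2)$, respectively.
\end{ex}

\subsection{The set of all leakage functions}

Let $\Lambda_{q,L}$ be the closure of the set of leakage functions of all protocols, with any blocklength and rates. For $\cT\subseteq[L]$, define
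\[
\cZ_\cT\triangleq\Big\{z\in\F_q^L:\ \sum_{l\in[L]}z_l=0,\ \ z_l=0\text{ for all }l\in\cT\Big\}.
\]
A \emph{nested family} is a collection of subspaces $\cC_\cT\subseteq\cZ_\cT$, $\cT\subseteq[L]$, such that $\cC_{\cT'}\subseteq\cC_\cT$ whenever $\cT\subseteq\cT'$. There are finitely many nested families.

\begin{thm}\label{thm4}
The set $\Lambda_{q,L}$ is the convex hull of the functions $\cT\mapsto\dim\cZ_\cT-\dim\cC_\cT$, where $(\cC_\cT)$ ranges over the nested families. Each rational point of $\Lambda_{q,L}$ is the leakage function of an additive protocol.
\end{thm}
\begin{proof}See Section \ref{secp4}.\end{proof}

\begin{prop}\label{propchar}
Let $p$ be a prime and $L=2p+\frac12\binom{2p}{p}$. Some point of $\Lambda_{p,L}$ lies outside $\Lambda_{q,L}$ for every prime $q\neq p$.
\end{prop}
\begin{proof}See Appendix \ref{appchar}.\end{proof}

\begin{rem}
The case $p=2$ gives a leakage function for seven users that is possible only for binary sequences. The case $p=3$ gives a function for sixteen users that cannot be approached in the binary model of \cite{cky}. No converse argument that is valid over every prime field can exclude this function.
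\end{rem}

\subsection{Connection with secret sharing}

\begin{thm}[Necessary condition]\label{thm5}
Suppose that a protocol has profile $c$ and that $R^{(U)}=\sum_tt\gamma_t^+>0$. Then $U$ is independent of $X$ and, for all $\cT\subseteq[L]$,
\[
H(K_\cT)=n\phi(|\cT|),\qquad \frac{I(U;K_\cT)}{H(U)}=\frac{\phi(|\cT|)}{\phi(L)}.
\]
Thus $(K_l)_{l\in[L]}$ are the shares of a uniform secret sharing scheme with secret $U$, and the profile determines how much each set of shares reveals.
\end{thm}
\begin{proof}See Section \ref{secp5}.\end{proof}

For a linear profile with $\alpha<1$, the ratio is $\min(|\cT|,L-1)/(L-1)$. This is the ramp structure found in \cite[Th.~4]{cky}, here obtained from optimality of the global rate alone. For the threshold profile, the ratio is $\min(|\cT|,\tau)/\tau$, as in a $(\tau,\tau,L)$ ramp scheme \cite{blakley,yamamoto}.

When the leakage may depend on the identities of the users, general access structures appear.

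\begin{prop}\label{propss}
Let $\Gamma$ be a monotone access structure on $\mathcal{P}\triangleq\{3,\dots,L\}$ whose qualified sets have at least two elements. Prescribe $E(\cT)=1$ if $\cT\subseteq\mathcal{P}$ and $\cT\notin\Gamma$, and $E(\cT)=0$ otherwise. In any protocol with this equivocation, given any value of $X$, the variables $(K_l)_{l\in\mathcal{P}}$ are the shares of a perfect secret sharing scheme for $\Gamma$ with uniform secret $S_1$. Conversely, any perfect scheme for $\Gamma$ whose secret and randomness are uniform $q$-ary strings gives such a protocol, in which $(K_l)_{l\in\mathcal{P}}$ are its shares.
\end{prop}
\begin{proof}See Appendix \ref{appss}.\end{proof}

\section{Proof of Theorem \ref{thm1}}\label{secp1}

\subsection{Feasibility condition: Proof of \eqref{eqfeas}}

The two outer inequalities hold because leakage and equivocation are nonnegative. Let $|\cT|=t\leq L-3$ and $Y\triangleq(X,K_\cT)$. Let $\cA$ be $\cT^c$ with one user removed. Then
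\begin{align*}
ne_t=H(S|Y)&\stackrel{(a)}\leq\sum_{l\in\cA}H(S_l|Y)\\
&\stackrel{(b)}\leq\sum_{l\in\cA}I(S;K_l|Y)\\
&\stackrel{(c)}=n(L-1-t)(e_t-e_{t+1}),
\end{align*}
where
\begin{enumerate}[(a)]
\item holds because $Y$ determines $\Sigma$ and $S_\cT$, so that $(Y,S_\cA)$ determines $S$;
\item holds because $S_l$ is a function of $S$ and also, by Lemma \ref{lembasic}, of $(Y,K_l)$;
\item holds by the definition of the equivocation.
\end{enumerate}
Hence,
\begin{equation}\label{eqstar}
(L-1-t)\,e_{t+1}\leq(L-2-t)\,e_t,\qquad0\leq t\leq L-3.
\end{equation}
Since $c_t/(L-1-t)=1-e_t/(L-1-t)$, these inequalities are equivalent to the inner inequalities of \eqref{eqfeas}.

\subsection{Randomness converse: Proof of \eqref{eqrates}}

Let $t\in[L-1]$, $|\cT|=t-1$, and $Y\triangleq(X,K_\cT)$. For distinct $i,j\notin\cT$, the chain rule gives
\begin{align*}
I(K_i;K_j|Y)&=I(K_i;K_j,S|Y)-I(K_i;S|Y,K_j)\\
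&\geq I(K_i;S|Y)-I(K_i;S|Y,K_j)\\
&=n(e_{t-1}-e_t)-n(e_t-e_{t+1})=n\gamma_t.
\end{align*}
The left-hand side is also nonnegative, so it is at least $n\gamma_t^+$.

Now let $|\cT|=s$ and $i\notin\cT$, and list the users outside $\cT\cup\{i\}$ as $j_{s+1},\dots,j_{L-1}$. By the chain rule and the previous bound,
\begin{equation}\label{eqstep}
H(K_i|X,K_\cT)\geq\sum_{t=s+1}^{L-1}I(K_i;K_{j_t}|X,K_\cT,K_{j_{s+1}},\dots,K_{j_{t-1}})\geq n\sum_{t=s+1}^{L-1}\gamma_t^+=n\big(\phi(s+1)-\phi(s)\big).
\end{equation}
Adding the users of a set $\cT$ one at a time, we obtain
\begin{equation}\label{eqcond}
H(K_\cT)\geq H(K_\cT|X)\geq n\phi(|\cT|).
\end{equation}
The choice $\cT=\{l\}$ gives the bound on $R_l^{(K)}$. The choice $\cT=[L]$ gives the bound on $R^{(U)}$, since $K$ is a function of $U$. The bound on $R_l^{(X)}$ is in Lemma \ref{lembasic}.

\section{Proof of Theorem \ref{thm2}}\label{secp2}

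Let $N\triangleq L-1$. We construct an elementary protocol for each pair of integers $0\leq\sigma<\tau\leq N$. It leaks nothing to $\sigma$ users and everything to $\tau$ users. We then concatenate these protocols in such a way that positive and negative second differences never cancel.

Let $\F$ be the field with $q^m\geq L$ elements, identified with $\F_q^m$ as an additive group. Let $\omega$ be a primitive element of $\F$, and let $\F[x]_{<k}$ be the space of polynomials of degree less than $k$.

\subsection{A polynomial map of maximal rank}

Fix $0\leq\sigma<\tau\leq N$ and define
\[
a\triangleq N-\tau,\qquad b\triangleq N-\sigma,\qquad r\triangleq b-a=\tau-\sigma.
\]
Write $\theta(z)\triangleq\prod_{j=1}^a(z-\omega^j)=\sum_{j=0}^a\theta_jz^j$. Define the $\F[x]$-linear map $\Phi:\F[x]^b\to\F[x]^r$ by
\[
\Phi(f)_i\triangleq\sum_{j=0}^a\theta_j\,x^jf_{i+j},\qquad i\in[r].
\]
It maps $(\F[x]_{<k})^b$ into $(\F[x]_{<k+a})^r$.

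\begin{lem}\label{lemrank}
For every $k\geq0$, the image of $(\F[x]_{<k})^b$ under $\Phi$ has dimension $bk-a(k-r)^+$ over $\F$.
\end{lem}

\begin{proof}
Let $M$ be the $r\times b$ matrix with $M_{ij}\triangleq\theta_{j-i}$, where $\theta_j\triangleq0$ for $j<0$ and for $j>a$. It generates a shortened Reed--Solomon code, and any $r$ of its columns are independent. Indeed, a nontrivial combination of its rows lists the coefficients of a nonzero polynomial of degree less than $b$ that vanishes at $\omega,\dots,\omega^a$. The elements $\omega^0,\dots,\omega^{b-1}$ are distinct because $b\leq q^m-1$. By the Vandermonde determinant, such a polynomial has at least $a+1$ nonzero coefficients, so at most $r-1$ of its $b$ coefficients vanish.

Let $k\leq r$, and let $f\in(\F[x]_{<k})^b$ satisfy $\Phi(f)=0$. Multiplying the $i$-th equation by $x^i$ gives $\sum_{j}M_{ij}x^jf_j=0$. Hence, for each $s$, the coefficients of $x^s$ in $xf_1,\dots,x^bf_b$ form a vector in the kernel of $M$. Its $j$-th entry vanishes unless $s-k<j\leq s$. It thus has at most $r$ nonzero entries, and must be zero. So $f=0$, and the image has dimension $bk$.

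For $k=r$, the spaces $(\F[x]_{<k})^b$ and $(\F[x]_{<k+a})^r$ both have dimension $br$, so $\Phi$ maps the first onto the second. Surjectivity passes from $k$ to $k+1$, because $\Phi(xf)=x\Phi(f)$ and $\F[x]_{<k+a+1}=\F[x]_{<k+a}+x\F[x]_{<k+a}$. For $k\geq r$, the image therefore has dimension $r(k+a)=bk-a(k-r)$.
\end{proof}

\subsection{Elementary protocols}

\begin{lem}\label{lemblock}
For $0\leq\sigma<\tau\leq N$, there is an additive protocol with the following parameters, all measured in symbols of $\F$. The sequences have length $\tau-\sigma$, each user has $N-\sigma$ symbols of local randomness, and there are $\tau(N-\sigma)$ symbols of global randomness. For $|\cT|=t$, the entropy $H(S|X,K_\cT)$ equals
\begin{equation}\label{eqblock}
(N-\sigma)(\tau-t)^+-(N-\tau)(\sigma-t)^+.
\end{equation}
\end{lem}

\begin{proof}
Choose distinct $\beta_1,\dots,\beta_L\in\F$, and let $v_l\triangleq\prod_{j\neq l}(\beta_l-\beta_j)^{-1}$. The global randomness is a uniform element $f$ of $(\F[x]_{<\tau})^b$. With $P\triangleq\Phi(f)$, define
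\[
K_l\triangleq f(\beta_l)\in\F^b,\qquad Z_l\triangleq v_lP(\beta_l)\in\F^r,\qquad X_l\triangleq S_l+Z_l.
\]
By the definition of $\Phi$, the mask $Z_l$ is a function of $K_l$. The entries of $P$ have degree at most $\tau-1+a=L-2$. By Lagrange interpolation, $\sum_lZ_l$ is the coefficient of $x^{L-1}$ in $P$, which is zero. The protocol is thus additive. Moreover, $Z$ and $P$ determine each other.

Let $k\triangleq(\tau-t)^+$ and $\pi\triangleq\prod_{l\in\cT}(x-\beta_l)$. Given $K_\cT$, the vector $f$ is uniform on a coset of $\pi\cdot(\F[x]_{<k})^b$. Hence, $P$ is uniform on a coset of $\pi\cdot\Phi((\F[x]_{<k})^b)$. By Lemma \ref{lemrank}, this space has dimension $bk-a(k-r)^+$, which equals \eqref{eqblock}. Lemma \ref{lembasic}(iii) completes the proof.
\end{proof}

\subsection{Decomposition of a profile}

\begin{lem}\label{lemdec}
If $c\in\mathbb{Q}^{L-1}$ satisfies \eqref{eqfeas}, then there are rational numbers $y_{\sigma\tau}\geq0$, $0\leq\sigma<\tau\leq N$, such that
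\begin{align}
\sum_{\sigma=0}^{\tau-1}(N-\sigma)\,y_{\sigma\tau}&=\gamma_\tau^+,\qquad\tau\in[N],\label{eqpos}\\
\sum_{\tau=\sigma+1}^{N}(N-\tau)\,y_{\sigma\tau}&=\gamma_\sigma^-,\qquad\sigma\in[N].\label{eqneg}
\end{align}
\end{lem}

\begin{proof}
Since $\gamma_N=e_{N-1}\geq0$, Equation \eqref{eqneg} holds for $\sigma=N$. For $s\in[N-1]$, \eqref{eqinv} and \eqref{eqstar} give
\begin{equation}\label{eqtail}
\sum_{\tau=s}^{N-1}(N-\tau)\gamma_\tau=(N-s)\,e_{s-1}-(N-s+1)\,e_s\geq0.
\end{equation}
Assign to each $s\in[N-1]$ a supply $(N-s)\gamma_s^+$ and a demand $(N-s)\gamma_s^-$. Serve the demands in the order $s=N-1,\dots,1$, each from the supplies of larger indices. When $s$ is reached, the unused supply of larger indices is $\sum_{\tau>s}(N-\tau)\gamma_\tau$. If the demand at $s$ is positive, this amount covers it by \eqref{eqtail}. All demands can therefore be served, with rational amounts.

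For $1\leq\sigma<\tau<N$, let $\rho_{\sigma\tau}$ be the amount that $\tau$ supplies to $\sigma$, and set
\[
y_{\sigma\tau}\triangleq\frac{\rho_{\sigma\tau}}{(N-\sigma)(N-\tau)}.
\]
Set $y_{\sigma N}\triangleq0$ for $\sigma\geq1$. Since the demands are met, \eqref{eqneg} holds. Since the supplies are not exceeded, the terms with $\sigma\geq1$ in \eqref{eqpos} add up to at most $\gamma_\tau^+$. Choose $y_{0\tau}\geq0$ to obtain equality.
\end{proof}

We now prove Theorem \ref{thm2}. By \eqref{eqpos}, \eqref{eqneg}, and \eqref{eqinv}, for $0\leq t\leq L$,
\begin{equation}\label{eqsum}
\sum_{\sigma<\tau}y_{\sigma\tau}\big[(N-\sigma)(\tau-t)^+-(N-\tau)(\sigma-t)^+\big]=\sum_{s=1}^N(\gamma_s^+-\gamma_s^-)(s-t)^+=e_t.
\end{equation}
For $t=0$, the bracket equals $N(\tau-\sigma)$, so that
\begin{equation}\label{eqfit}
\sum_{\sigma<\tau}y_{\sigma\tau}(\tau-\sigma)=e_0/N\leq1.
\end{equation}
Let $D$ be a common denominator of the $y_{\sigma\tau}$. Take $n\triangleq mD$ and view each sequence as $D$ symbols of $\F$. For each $\sigma<\tau$, run $Dy_{\sigma\tau}$ copies of the protocol of Lemma \ref{lemblock}. By \eqref{eqfit}, these copies fit on disjoint segments. Send the remaining symbols in the clear. By \eqref{eqsum}, the concatenated protocol has profile $c$. It has $R_l^{(X)}=1$ and, by \eqref{eqpos},
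\[
R_l^{(K)}=\sum_{\sigma<\tau}(N-\sigma)y_{\sigma\tau}=\sum_{\tau=1}^N\gamma_\tau^+,\qquad R^{(U)}=\sum_{\sigma<\tau}\tau(N-\sigma)y_{\sigma\tau}=\sum_{\tau=1}^N\tau\gamma_\tau^+.
\]

\section{Proof of Theorem \ref{thm3}}\label{secp3}

\subsection{Converse}

We first show that a submodular function can be lowered to a coverage function without changing it on the singletons or on the whole set.

\begin{lem}\label{lemcov}
Let $g:2^{[L]}\to\mathbb{R}$ be nondecreasing and submodular, with $g(\emptyset)=0$ and $g(\{l\})=1$ for all $l$. There is a fractional partition $w$ such that $\cov_w\leq g$ and $\cov_w([L])=g([L])$.
\end{lem}

\begin{proof}
For $j\in[L]$ and $\cA\subseteq[L]$, define
\[
\mu_j(\cA)\triangleq\big[g([j])-g([j-1])\big]-\big[g(\cA\cup[j])-g(\cA\cup[j-1])\big].
\]
The second bracket is nonincreasing in $\cA$, by submodularity and monotonicity, and it vanishes when $j\in\cA$. Hence, $\mu_j$ is nondecreasing, $\mu_j(\emptyset)=0$, and $\mu_j(\{j\})=\mu_j([L])$. Both brackets telescope, so $\sum_j\mu_j(\cA)=g(\cA)$.

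For nonempty $\cG$, let $w_\cG$ be the sum over $j$ of the length of the set of $u\geq0$ for which $\{l:\mu_j(\{l\})>u\}=\cG$. For nonempty $\cA$, we then have
\[
\cov_w(\cA)=\sum_{j\in[L]}\max_{l\in\cA}\mu_j(\{l\})\leq\sum_{j\in[L]}\mu_j(\cA)=g(\cA).
\]
Equality holds when $\cA$ is a singleton, so $w$ is a fractional partition. It also holds when $\cA=[L]$, by taking $l=j$ in the maximum.
\end{proof}

Given a protocol, define
\[
g(\cA)\triangleq|\cA|-\tfrac1nH(S|X,S_{\cA^c})=|\cA|-\tfrac1nH(S|X)+\tfrac1nH(S_{\cA^c}|X).
\]
By the second expression, $g$ is submodular. It is nondecreasing because $H(S_l)=n$. We have $g(\emptyset)=0$, and $g(\{l\})=1$ because $X$ determines $\Sigma$. Let $w$ be given by Lemma \ref{lemcov}. Then, for $\cT\subsetneq[L]$ and $l\in[L]$,
\begin{align*}
\lambda(\cT)&\stackrel{(a)}\geq|\cT^c|-1-\tfrac1nH(S|X,S_\cT)=g(\cT^c)-1\geq\cov_w(\cT^c)-1,\\
R^{(U)}&\stackrel{(b)}\geq\tfrac1nH(S|X)=L-g([L])=L-\cov_w([L]),\\
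R_l^{(K)}&\stackrel{(c)}\geq\tfrac1nH(S_l|X)=1-g([L])+g([L]\setminus\{l\})\stackrel{(d)}\geq1-w_{\{l\}},
\end{align*}
where
\begin{enumerate}[(a)]
\item holds by Lemma \ref{lembasic}(ii) and because $(X,K_\cT)$ determines $S_\cT$;
\item holds because $(X,U)$ determines $S$;
\item holds because $(X,K_l)$ determines $S_l$;
\item holds by Lemma \ref{lemcov} and because $\cov_w([L])-\cov_w([L]\setminus\{l\})=w_{\{l\}}$.
\end{enumerate}
Also, $R_l^{(X)}\geq1$ by Lemma \ref{lembasic}. The set of fractional partitions is compact, so we can let $\epsilon\to0$ in the definition of achievability to obtain \eqref{eqregion}.

\subsection{Achievability}

Among the fractional partitions that satisfy \eqref{eqregion}, which form a compact set, choose one that maximizes $\sum_\cG w_\cG|\cG|^2$. Suppose that two sets $\cG,\cG'$ of positive weight intersect and that neither contains the other. Subtract a small amount from $w_\cG$ and $w_{\cG'}$, and add it to $w_{\cG\cap\cG'}$ and $w_{\cG\cup\cG'}$. The result is a fractional partition with the same total weight $\cov_w([L])$. No singleton loses weight, and no value of $\cov_w$ increases. Thus \eqref{eqregion} still holds, while $\sum_\cG w_\cG|\cG|^2$ increases, which is a contradiction.

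Hence, for each $l$, the sets of positive weight that contain $l$ form a chain. Define
\[
J_\cG\triangleq\Big[\sum_{\cG'\supsetneq\cG}w_{\cG'},\ \sum_{\cG'\supseteq\cG}w_{\cG'}\Big).
\]
For each $l$, the nonempty intervals $J_\cG$ with $l\in\cG$ partition $[0,1)$. For each position $i\in[n]$, the groups $\cG$ with $(i-1)/n\in J_\cG$ therefore partition $[L]$. At position $i$, give the members of each such group masks that are uniform subject to summing to zero, independently across groups and positions. This takes $|\cG|-1$ symbols of global randomness per group. A user alone in its group needs no mask.

Let $n_\cG$ be the number of positions at which $\cG$ is used, so that $|n_\cG-nw_\cG|\leq1$ and $\sum_{\cG\ni l}n_\cG=n$. The protocol is additive, with
\[
nR^{(K)}_l=n-n_{\{l\}},\qquad nR^{(U)}=\sum_\cG n_\cG(|\cG|-1)=nL-\sum_\cG n_\cG.
\]
By Lemma \ref{lembasic}, for $\cT\subsetneq[L]$,
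\[
n\lambda(\cT)=n(|\cT^c|-1)-\sum_\cG n_\cG\big(|\cG\cap\cT^c|-1\big)^+=\sum_{\cG:\,\cG\cap\cT^c\neq\emptyset}n_\cG-n.
\]
Dividing by $n$ and letting $n\to\infty$ completes the proof.

\section{Proof of Theorem \ref{thm4}}\label{secp4}

Let $\mathcal{Q}$ be the convex hull of the vectors $(\dim\cC_\cT)_\cT$ of all nested families. Since $\dim\cZ_\cT=(L-1-|\cT|)^+$, Lemma \ref{lembasic}(ii) reduces the theorem to two claims. Every rational point of $\mathcal{Q}$ is the equivocation of an additive protocol, and the equivocation of every protocol lies in $\mathcal{Q}$.

\subsection{Achievability}

Fix a nested family and let $n=1$. Draw $Z$ uniformly from $\cC_\emptyset$. For each $\cT$, let $\psi_\cT$ be a linear map on $\F_q^L$ with kernel $\cC_\cT$. For each nonempty $\cT$, use fresh randomness to split $\psi_\cT(Z)$ into $|\cT|$ vectors that are uniform subject to having sum $\psi_\cT(Z)$, and give one to each member of $\cT$. Let $K_l$ consist of all the vectors given to User $l$. It determines $\psi_{\{l\}}(Z)$, and hence $Z_l$, because $\cC_{\{l\}}\subseteq\cZ_{\{l\}}$. Thus $X_l\triangleq S_l+Z_l$ defines an additive protocol.

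The variable $K_\cT$ determines $\psi_\cT(Z)$. Its law given $Z$ depends only on $(\psi_{\cT'}(Z))_{\cT'\subseteq\cT}$, which is a function of $\psi_\cT(Z)$ because the family is nested. Therefore,
\[
E(\cT)=H(Z|K_\cT)=H(Z|\psi_\cT(Z))=\dim\cC_\cT.
\]
A rational point of $\mathcal{Q}$ is a convex combination of such vectors with rational weights, and is obtained by concatenation.

\subsection{Converse}

For distributions $\nu,\nu'$ on $\F_q^L$, let $d(\nu,\nu')\triangleq H(\nu*\nu')-\frac12H(\nu)-\frac12H(\nu')$, where $*$ denotes convolution. We include a proof of the following standard fact.

\begin{lem}\label{lemd}
We have $d(\nu,\nu')\geq0$. If $d(\nu,\nu')=0$, then $\nu$ and $\nu'$ are uniform on cosets of the same subspace.
\end{lem}

\begin{proof}
Let $D(\nu)$ be the set of differences of points in the support of $\nu$, and let $G(\nu)\subseteq D(\nu)$ be the group of translations that preserve $\nu$. The distribution $\nu*\nu'$ is a mixture of translates of $\nu$. By strict concavity of entropy, $H(\nu*\nu')\geq H(\nu)$, with equality only if $D(\nu')\subseteq G(\nu)$. The same holds with $\nu$ and $\nu'$ exchanged. So $d\geq0$, and $d=0$ implies
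\[
D(\nu')\subseteq G(\nu)\subseteq D(\nu)\subseteq G(\nu')\subseteq D(\nu').
\]
Both distributions are then uniform on cosets of this common subgroup, which is a subspace because $q$ is prime.
\end{proof}

Call a \emph{system} a random vector $W\in\F_q^L$ together with finite random variables $(Y_\cT)_{\cT\subseteq[L]}$ such that
\begin{itemize}
\item $Y_\cT$ is a function of $Y_{\cT'}$ whenever $\cT\subseteq\cT'$;
\item the coset $W+\cZ_\cT$ is a function of $Y_\cT$.
\end{itemize}
Its \emph{entropy vector} is $h\triangleq(H(W|Y_\cT))_\cT$. Given a protocol, let $W_i\in\F_q^L$ collect the $i$-th symbols of the $L$ sequences. By Lemma \ref{lembasic}(i), $W_i$ and $Y_\cT\triangleq(X,K_\cT,W_1,\dots,W_{i-1})$ form a system. By the chain rule, $E$ is the average of the entropy vectors of these $n$ systems. It thus suffices to prove the following lemma.

\begin{lem}
The entropy vector of every system lies in $\mathcal{Q}$.
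\end{lem}

\begin{proof}
Take a system and an independent copy of it, marked with primes. They yield two new systems,
\[
\big(W+W',\,(Y_\cT,Y'_\cT)_\cT\big)\qquad\text{and}\qquad\big(W',\,(Y_\cT,Y'_\cT,W+W')_\cT\big),
\]
with entropy vectors $h^{(1)}$ and $h^{(2)}$. Let $\nu_\cT$ be the conditional law of $W$ given $Y_\cT$, viewed as a random distribution. The chain rule gives $h^{(1)}+h^{(2)}=2h$, and hence
\begin{equation}\label{eqincr}
h^{(1)}(\cT)-h(\cT)=h(\cT)-h^{(2)}(\cT)=\mathbb{E}\,d(\nu_\cT,\nu'_\cT).
\end{equation}
Repeat this operation, each time keeping one of the two new systems according to a fair coin. The entropy vectors $h_0=h,h_1,h_2,\dots$ form a bounded martingale. They converge almost surely to a vector $h_\infty$ whose mean is $h$. It is enough to show that $h_\infty\in\mathcal{Q}$ for every sequence of coins along which they converge.

Fix such a sequence, and let $\nu_{k,\cT}$ be the conditional laws in the $k$-th system. By \eqref{eqincr},
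\[
\mathbb{E}\,d(\nu_{k,\cT},\nu'_{k,\cT})=|h_{k+1}(\cT)-h_k(\cT)|\to0.
\]
The tuples $(\nu_{k,\cT})_\cT$ take values in a fixed compact product of simplices. Along a subsequence, they converge in distribution to a tuple $(\bar\nu_\cT)_\cT$. By continuity of $H$ and $d$, we have $h_\infty(\cT)=\mathbb{E}\,H(\bar\nu_\cT)$ and $\mathbb{E}\,d(\bar\nu_\cT,\bar\nu'_\cT)=0$, where $\bar\nu'_\cT$ is an independent copy of $\bar\nu_\cT$. By Lemma \ref{lemd}, $\bar\nu_\cT$ is almost surely uniform on a coset of a subspace, and this random subspace almost surely equals an independent copy of itself. It is therefore a fixed subspace $\cC_\cT$, and $h_\infty(\cT)=\dim\cC_\cT$.

We check that $(\cC_\cT)$ is a nested family. Each $\nu_{k,\cT}$ is supported in a coset of $\cZ_\cT$. This is a closed condition, so it holds almost surely for $\bar\nu_\cT$, and $\cC_\cT\subseteq\cZ_\cT$. Next, let $\cT\subseteq\cT'$. Since $Y_\cT$ is a function of $Y_{\cT'}$, we have
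\[
\mathbb{E}\big[(\nu_{k,\cT'}(z)-\nu_{k,\cT}(z))\,F(\nu_{k,\cT})\big]=0
\]
for every $z\in\F_q^L$ and every continuous function $F$. Passing to the limit gives $\mathbb{E}[\bar\nu_{\cT'}|\bar\nu_\cT]=\bar\nu_\cT$. Hence, the support of $\bar\nu_{\cT'}$ almost surely lies in that of $\bar\nu_\cT$, and $\cC_{\cT'}\subseteq\cC_\cT$.
\end{proof}

\section{Proof of Theorem \ref{thm5}}\label{secp5}

By assumption, $H(U)=n\phi(L)$. Since $K$ is a function of $U$, \eqref{eqcond} gives
\[
n\phi(L)=H(U)\geq H(U|X)\geq H(K|X)\geq n\phi(L).
\]
Equality holds throughout, so $U$ is independent of $X$. Fix $\cT$, and order the users so that those in $\cT$ come first. Expand $H(K|X)$ by the chain rule in this order. The lower bounds \eqref{eqstep} on the $L$ terms add up to $n\phi(L)$, so each of them is tight. The first $|\cT|$ terms give $H(K_\cT|X)=n\phi(|\cT|)$. Since $K_\cT$ is a function of $U$ and is independent of $X$, we conclude that
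\[
I(U;K_\cT)=H(K_\cT)=H(K_\cT|X)=n\phi(|\cT|).
\]

\section{Concluding remarks}\label{seccl}

For zero-error summation of independent uniform sequences over a prime field, we have determined the optimal rates for every rational feasible leakage profile, and the rate region for every collection of leakage budgets. Budgets never call for more randomness than perfect security does. Prescribing the leakage can raise the global randomness rate from $L-1$ to $\lfloor L^2/4\rfloor$, even when all users are treated alike. We have also described the closure of the set of all leakage functions. The optimal rates for a prescribed asymmetric leakage function remain undetermined in general. By Proposition \ref{propss}, finding them would require solving the share-length problem for general access structures, for which we refer to \cite{beimel}.

\appendices

\section{Proof of Lemma \ref{lembasic}}\label{appbasic}

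(i) Fix the value of $U$ and the sequences of all users other than $l$. This fixes their messages. Distinct values of $S_l$ give distinct sums, so they must give distinct values of $X_l$. Thus, for each possible value of $K_l$, the map from $S_l$ to $X_l$ is injective. Both claims follow.

(ii) Since $K_\cT$ is independent of $S$, we have $H(S|\Sigma,S_\cT,K_\cT)=n(L-1-|\cT|)^+$. By (i), $H(S|X,\Sigma,S_\cT,K_\cT)=H(S|X,K_\cT)$. The difference of these two entropies is $n\lambda(\cT)$.

(iii) Given any value of $U$, the vector $X=S+Z$ is uniform. So $X$ is independent of $U$, and $H(S|X,K_\cT)=H(Z|X,K_\cT)=H(Z|K_\cT)$.

\section{Proof of Corollary \ref{cor1}}\label{appcor}

By Theorems \ref{thm1} and \ref{thm2}, and by \eqref{eqinv} with $t=0$,
\[
(L-1)R_\star^{(K)}=(L-1)\sum_t\gamma_t^+\ \geq\ \sum_tt\gamma_t^+=R_\star^{(U)}\ \geq\ \sum_tt\gamma_t=e_0=(1-\alpha)(L-1).
\]
We have $\gamma_{L-1}\geq0$, and $\gamma_t=2c_t-c_{t-1}-c_{t+1}$ for $t\in[L-2]$, where $c_{L-1}\triangleq0$. The second inequality is tight if and only if all $\gamma_t$ are nonnegative, which proves (i). Both are tight if and only if $\gamma_t=0$ for all $t\in[L-2]$, which proves (ii).

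For the threshold profile, the only positive second difference is $\gamma_\tau=L-\tau$, which proves (iii). The two rates are convex functions of $c$, so they are maximized at vertices of the simplex \eqref{eqfeas}. These vertices are the threshold profiles and the profile $c_t=L-1-t$, for which both rates are zero. Maximizing over $\tau$ in (iii) proves (iv).

\section{Proof of Proposition \ref{propchar}}\label{appchar}

We index nested families by complements. Let $\cV(\cA)\triangleq\cZ_{\cA^c}$ be the space of zero-sum vectors supported in $\cA$. A nested family is then a family of subspaces $\cD_\cA\subseteq\cV(\cA)$ that increases with $\cA$.

Let $\cM\triangleq[2p]$. Assign the other $\frac12\binom{2p}{p}$ users bijectively to the splittings of $\cM$ into two sets of size $p$. For $\cB\subset\cM$ of size $p$, let $k(\cB)=k(\cM\setminus\cB)$ be the user assigned to the corresponding splitting. Over $\F_p$, let $\cD_\cA$ be spanned by all the spaces $\cV(\cB)$ with $\cB\cup\{k(\cB)\}\subseteq\cA$ and, if $\cM\subseteq\cA$, by the indicator vector of $\cM$. In characteristic $p$, this vector lies in $\cV(\cB)\oplus\cV(\cM\setminus\cB)$ for every $\cB$. We obtain a nested family such that, for all $k\notin\cM$ and all $\cB$,
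\begin{enumerate}[(a)]
\item $\dim\cD_{[L]\setminus\{k\}}=\dim\cD_{[L]}$;
\item $\dim\cD_{\cB\cup\{k(\cB)\}}=p-1$;
\item $\dim\cD_{\cM\cup\{k\}}=2p-2$;
\item $\dim\cD_\cM=1$.
\end{enumerate}
To see (a), let $k=k(\cB_0)$. Any $i\in\cB_0$ and $j\in\cM\setminus\cB_0$ lie together in some $\cB$ with $k(\cB)\neq k$. The differences of the corresponding unit vectors span $\cV(\cM)$, so both spaces in (a) equal $\cV(\cM)$.

Suppose that the leakage function of this family lies in $\Lambda_{q,L}$ for a prime $q\neq p$. By Theorem \ref{thm4}, $(\dim\cD_\cA)_\cA$ is a convex combination, with positive weights, of the dimension vectors of nested families $(\cD'_\cA)$ over $\F_q$. A linear inequality that holds for each of these families and is tight on average is tight for each of them. We apply this three times, with $\cV$ now taken over $\F_q$.

By (a), $\cD'_{[L]}=\cD'_{[L]\setminus\{k\}}$ for all $k\notin\cM$, so every $\cD'_\cA$ is supported in $\cM$. Hence, $\cD'_{\cB\cup\{k(\cB)\}}\subseteq\cV(\cB)$, and equality holds by (b). It follows that $\cD'_{\cM\cup\{k(\cB)\}}\supseteq\cV(\cB)\oplus\cV(\cM\setminus\cB)$, and equality holds by (c).

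Consequently, every $z\in\cD'_\cM$ sums to zero on every subset of $\cM$ of size $p$. Comparing subsets that differ in one element shows that $z$ is constant on $\cM$. Then $pz_1=0$ in $\F_q$, so $z=0$. Thus $\dim\cD'_\cM=0$ for each family in the combination, which contradicts (d).

\section{Proof of Proposition \ref{propss}}\label{appss}

For $l\in\mathcal{P}$, Lemma \ref{lembasic}(i) gives
\[
H(S_l|X)\leq I(S;K_l|X)=n\big(E(\emptyset)-E(\{l\})\big)=0.
\]
Since $X$ also determines $\Sigma$, the pair $(X,S_1)$ determines $S$. For $\cT\subseteq\mathcal{P}$, it follows that $H(S_1|X,K_\cT)=nE(\cT)$, which is $0$ if $\cT\in\Gamma$ and $n$ otherwise. These are the smallest and largest possible values, so they also hold given each value of $X$. This proves the first claim.

Conversely, let $V\in\F_q^n$ be the secret of a perfect scheme as in the statement. Give $V$ to Users 1 and 2, and give the shares to the users in $\mathcal{P}$. Use the masks $Z_1\triangleq V$, $Z_2\triangleq-V$, and $Z_l\triangleq0$ for $l\in\mathcal{P}$. By Lemma \ref{lembasic}(iii), $nE(\cT)=H(V|K_\cT)$, which has the prescribed value.

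\end{document}
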